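# Replica Cluster Variational Method: a low temperature instability at every block size for 2D spin glasses with bounded coupling density

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether larger regions can remove the spin-glass transition that the disorder-averaged Replica Cluster Variational Method predicts for the 2D Edwards-Anderson model. We take as regions the blocks of side $\ell$ that tile the square or the triangular lattice, together with their intersections. First we prove that, for every $\ell$ and every coupling law, a paramagnetic solution is unstable under the damped iteration of the linearized equations once the mean squared correlation between adjacent corners exceeds $4/5$. If the couplings have a bounded density $f$, every paramagnetic solution is therefore unstable for $T<1/(10\ell\|f\|_\infty)$. For symmetric $\pm J$ couplings we prove the instability at the plaquette level, for even solutions and $T\le1/8$. Finally, at the plaquette level and for a class of symmetric densities that includes the Gaussian, we prove that the linearized equations have a non-zero solution at some finite positive temperature.

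## I. Introduction

The Edwards-Anderson (EA) model [1] is believed to have no spin-glass order at positive temperature in two dimensions (see [2] for its low temperature behavior). The Bethe approximation [3] predicts such order all the same. Kikuchi's Cluster Variational Method (CVM) [4, 5] treats short loops exactly, and one may hope that it cures this defect.

Rizzo, Lage-Castellanos, Mulet and Ricci-Tersenghi [6] applied the CVM to the replicated, disorder-averaged model. With plaquettes on the square lattice, they reported a paramagnet that is stable down to $T=0$ for several coupling laws. For $\pm J$ couplings this was later corrected, and a transition was found at $T\simeq0.82$ [7], against the Bethe value $1.52$. Lage-Castellanos, Mulet, Ricci-Tersenghi and Rizzo [8] then obtained the $\pm J$ phase diagrams on the square and triangular lattices by iterating the linearized equations. They remarked, without proof, that any approximation of mean-field type should show the false transition.

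These results are numerical and stop at the plaquette. Larger regions have been studied on single samples [9] and for the pure ferromagnet [10]. On single samples the first instability comes from rare unfrustrated areas [8, 9], which is a different phenomenon from the transition of the averaged equations. We know of no theorem on the existence of the latter, even for the plaquette.

The goal of this work is to bound how far the results of [8] can be improved by enlarging the regions to blocks of side $\ell$.

- For every $\ell$ and every coupling law, a paramagnetic solution that passes the iterative test of [8] has mean squared correlation at most $4/5$ between adjacent corners (Theorem 1).
- For couplings with bounded density $f$, no paramagnetic solution passes the test below $T=1/(10\ell\|f\|_\infty)$ (Corollary 2). For the symmetric $\pm J$ model we prove failure of the test only at $\ell=1$.
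- For $\ell=1$ and suitable symmetric densities, the Jacobian is singular at some finite positive temperature (Theorem 3). This is the criterion used in [6, 7]. In particular, the stability reported in [6] cannot hold for Gaussian couplings on all even paramagnetic solutions.

The paper is organized as follows. Section II sets up the block equations. Section III proves the instability, and Section IV the existence of the flat direction. Section V contains the conclusions, and the Appendix has three lemmas on the plaquette equations.

## II. The CVM Replica Symmetric equations for blocks

The Hamiltonian is $H=-\sum_{(xy)}J_{xy}s_xs_y$, with i.i.d. couplings and $\beta=1/T$. We tile the square lattice by squares, or the triangular lattice by triangles, of side $\ell$. The regions are these *blocks*, their sides (*rods*) and their *corners*, with counting numbers $1,-1,1$. The choice $\ell=1$ is that of [8].

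Each block has $b+1$ sides, and $d$ rods meet at each corner. Thus $(b,d)=(3,4)$ on the square lattice and $(2,6)$ on the triangular one. We put
$$\kappa=\frac{d-2}{2}=\frac{2}{b-1}.$$

The Replica Symmetric equations have the same form as in [6, 8]. In the paramagnetic phase the rod-to-corner messages vanish. A block-to-rod message is a real function $U(s)=U(-s)$ of the spins of the rod, defined up to a constant. If a block $B$ has sides $L,L_1,\dots,L_b$, its message to $L$ is given by
$$e^{\beta\hat U(s)}\propto\sum_{\sigma:\ \sigma|_L=s}\exp\beta\Big[\sum_{(xy)\in B\setminus L}J_{xy}\sigma_x\sigma_y+\sum_{k=1}^bU_k(\sigma|_{L_k})\Big].\tag{1}$$
A **paramagnetic solution** is a probability law $Q$, invariant under reversal of the rod, such that $\hat U\sim Q$ when the $U_k\sim Q$ are independent.

The belief of a rod with ends $i,j$ is the Gibbs measure of its own bonds and of two independent messages $U,U'$. Its end-to-end correlation will be our main parameter:
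$$C=\mathbb E\langle s_is_j\rangle^2,\qquad\varepsilon=1-C .$$

To linearize, we add small centered odd parts to all the messages. Let $a$ be the variance of a rod-to-corner field. Let $A(U;s,s')$ be the covariance of the odd part of a block-to-rod message, given its even part $U$. For $\ell=1$, the quantity $Q(U)A$ equals $\sum_{k,l}a_{kl}(U)s_ks'_l$ in the notation of [8].

Write $\langle\cdot\rangle_{s,s'}$ for the average over two independent replicas $\sigma,\sigma'$, drawn with the weights in (1) and equal to $s,s'$ on $L$. Define
$$(\mathcal LA)(U;s,s')=\sum_{k=1}^b\mathbb E\Big[\big\langle A(U_k;\sigma|_{L_k},\sigma'|_{L_k})\big\rangle_{s,s'}\,\Big|\,\hat U=U\Big],$$
$$S=s_is'_i+s_js'_j,\qquad\Lambda(A)=\mathbb E\big\langle A(U;s,s')\,s_js'_j\big\rangle,$$
where the last bracket is taken over two replicas of the rod belief. The operator $\mathcal L$ has norm at most $b$ on bounded functions.

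Let $S_{\rm in}$ be the conditional expectation, given $\hat U$, of $\sum_v\langle\sigma_v\sigma'_v\rangle_{s,s'}$ over the corners $v$ of $B$ that are not on $L$. Each of these corners receives $d-2$ independent fields, which contribute $(d-2)aS_{\rm in}$ to $A$. The convolution with the two fields at $i$ and $j$ subtracts $aS$. A rod-to-corner field collects two block messages, and $d-1$ fields from the opposite end of the rod. Since $\mathcal LS=S+2S_{\rm in}$, the linearized equations are
$$A=\mathcal LA+a\,(\kappa\mathcal L-\kappa-1)S,\qquad a=2\Lambda(A)+(d-1)Ca.\tag{2}$$
For $\ell=1$ these are the second moment equations of [8] at zero magnetization.

The test of [8] perturbs $a$, iterates, and looks for divergence. We start from $A_0=0$, $a_0=1$ and allow two dampings $\gamma_1,\gamma_2\in(0,1]$:
$$\begin{aligned}A_{n+1}&=(1-\gamma_1)A_n+\gamma_1\big[\mathcal LA_n+a_n(\kappa\mathcal L-\kappa-1)S\big],\\ a_{n+1}&=(1-\gamma_2)a_n+\gamma_2\big[2\Lambda(A_n)+(d-1)Ca_n\big].\end{aligned}\tag{3}$$
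We call $Q$ **unstable** if $\limsup|a_n|^{1/n}>1$ for *every* choice of $\gamma_1,\gamma_2$.

The damping matters. At $\beta=0$ we have $A_n=\alpha_nS$, and the undamped map $(\alpha,a)\mapsto(\alpha-a,2\alpha)$ has eigenvalues $(1\pm i\sqrt7)/2$. The iteration converges there for $\gamma_1=\gamma_2<1/2$, so the infinite temperature paramagnet is not unstable.

## III. Instability from the linearized equations

The term $-aS$ gives (3) both signs, so the Perron-Frobenius argument used for the Bethe approximation does not apply. We proceed instead through correlations on a tree of blocks.

### A. The tree of blocks

Glue a new block to each side of a block, and repeat indefinitely, never closing a loop around a corner. The blocks form a tree of degree $b+1$. Give a finite subtree i.i.d. couplings, and put independent messages of law $Q$ on its boundary rods. Draw two replicas from the resulting Gibbs measure and set $\tau_x=s_xs'_x$.

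By (1), the disorder-averaged law of $\tau$ is consistent when the subtree grows. It defines a random field on the whole tree, invariant under reflection in any rod. Put
$$C(x,y)=\mathbb E\tau_x\tau_y=\mathbb E\langle s_xs_y\rangle^2\ge0,\qquad\varepsilon(x,y)=1-C(x,y)=2\,\mathbb P(\tau_x\ne\tau_y).$$
The function $\varepsilon(x,y)$ obeys the triangle inequality, and it equals $\varepsilon$ for the two ends of any rod.

Fix a rod with an end $j$, and call it generation $0$. On one side of it there are $b^n$ rods of generation $n$. The weight of the spins on a rod depends on a branch only through the message of that branch. Unfolding $\mathcal L$ therefore gives
$$g_n:=\Lambda(\mathcal L^nS)=\sum_{\text{rods }xy\text{ of generation }n}\big[C(j,x)+C(j,y)\big].\tag{4}$$
In particular $0\le g_n\le2b^n$ and $g_0=1+C$. Let $\lambda_g=\limsup g_n^{1/n}$.

**Lemma 1.** *If $\lambda_g>(b+1)/2$, then $\limsup|a_n|^{1/n}\ge1+\gamma_1(\lambda_g-1)$.*

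*Proof.* Put $\hat a(z)=\sum a_nz^n$, $g(\lambda)=\sum g_n\lambda^{-n-1}$ and $\lambda_r(z)=1+(z^{-1}-1)/\gamma_r$ for $r=1,2$. For small $z$, the first line of (3) gives
$$\sum_nA_nz^n=\hat a(z)\big[(\kappa\lambda_1-\kappa-1)(\lambda_1-\mathcal L)^{-1}-\kappa\big]S .$$
The second line then gives $\hat a(z)\Pi(z)=1$, where
$$\Pi(z)=\gamma_2z\big[\lambda_2+2\kappa-C-2(\kappa\lambda_1-\kappa-1)\,g(\lambda_1)\big].\tag{5}$$

Define $z_0\in(0,1)$ by $\lambda_1(z_0)=\lambda_g$, and suppose that the radius of convergence of $\hat a$ exceeds $z_0$. The identity $\hat a\Pi=1$ continues analytically along $(0,z_0)$. Since $\Pi(0^+)=1$, it follows that $\Pi>0$ on this interval.

The hypothesis says exactly that $\kappa\lambda_g-\kappa-1>0$. As $g\ge0$, the positivity of $\Pi$ forces $g(\lambda_1)$, and hence $\Pi$, to stay bounded as $z\uparrow z_0$. Thus $\hat a(z_0)\neq0$, and $\Pi=1/\hat a$ is analytic at $z_0$. By (5), $g$ is analytic at $\lambda_g$.

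This contradicts Pringsheim's theorem: a power series with non-negative coefficients is singular at the positive point of its circle of convergence. So the radius is at most $z_0$, and $1/z_0=1+\gamma_1(\lambda_g-1)$. ∎

A growth rate involves all distances, but it can be bounded using only two adjacent blocks $B,B'$. We use the classical generating function of non-backtracking walks on a tree [11], applied to an invariant process as in [12]. Let $Y_B$ be the sum of $\tau_v$ over the corners of $B$, and put
$$\delta=\frac{\mathbb E(Y_B-Y_{B'})^2}{2\,\mathbb EY_B^2},\qquad\delta_0=\frac{(b-1)^2}{2(b+1)^2}.$$

**Lemma 2.** *If $\delta<\delta_0$, then $\lambda_g>(b+1)/2$.*

*Proof.* The reflections in the $b+1$ sides of $B$ act as unitary involutions on the $L^2$ space of the field $\tau$. Their reduced words of length $n$ carry $B$ bijectively onto the blocks at distance $n$.

Let $R_n$ be the sum of these words. The operator $R=R_1$ is self-adjoint, with $R^2=R_2+(b+1)$ and $RR_n=R_{n+1}+bR_{n-1}$ for $n\ge2$. Let $\rho$ be the spectral measure of $R$ in the vector $Y_B$, and let $c_n=\sum_{B''}\mathbb EY_BY_{B''}$, summed over the blocks at distance $n$. For small $z$ the recursion gives
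$$\sum_nc_nz^n=\frac{1-z^2}{z}\int\frac{d\rho(x)}{z^{-1}+bz-x}.\tag{6}$$

The normalized mean of $\rho$ is $(b+1)(1-\delta)$. Hence the largest point $x_*$ of its support satisfies
$$x_*>(b+1)(1-\delta_0)=\frac{b+1}{2}+\frac{2b}{b+1}.$$
Because $(b+1)/2>\sqrt b$, we can write $x_*=\lambda_*+b/\lambda_*$ with $\lambda_*>(b+1)/2$.

By Stieltjes inversion, the Stieltjes transform of $\rho$ has no analytic continuation through $x_*$. The map $z\mapsto z^{-1}+bz$ is locally conformal at $1/\lambda_*$. So (6) is singular there, and $\limsup c_n^{1/n}\ge\lambda_*$.

It remains to compare $c_n$ with $g_n$. Take a corner $v$ of $B$ and a block $B''$ at distance $n\ge1$. At least one of the two sides of $B$ at $v$ is not the side leading to $B''$. With that side as generation $0$, every corner of $B''$ is an end of one of its rods of generation $n+1$. All correlations are non-negative, so (4) gives $c_n\le2(b+1)g_{n+1}$. Thus $\lambda_g\ge\lambda_*$. ∎

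### B. A ceiling on the correlation

**Theorem 1.** *Consider either lattice, any $\ell\ge1$, any coupling law and any finite $\beta$. Every paramagnetic solution with $C>4/5$ is unstable, and*
$$\limsup_n|a_n|^{1/n}>1+\gamma_1(b-1)/2 .$$
*For $\ell=1$ the condition $C>8/11$ suffices.*

*Proof.* By Lemmas 1 and 2, it is enough to show that $\delta<\delta_0$. Let $i,j$ be the ends of the rod shared by $B$ and $B'$.

On the triangular lattice, $\mathbb EY_B^2=9-6\varepsilon$. The two remaining corners are joined by two rods, so $\frac12\mathbb E(Y_B-Y_{B'})^2\le2\varepsilon$.

On the square lattice, let $\varepsilon_2\le2\varepsilon$ be the value of $\varepsilon(x,y)$ on a diagonal of a block. Then $\mathbb EY_B^2=16-8\varepsilon-4\varepsilon_2$. If $1,2$ are the remaining corners of $B$ and $3,4$ those of $B'$, then
$$\tfrac12\mathbb E(Y_B-Y_{B'})^2=\sum_{x\in\{1,2\}}\ \sum_{y\in\{3,4\}}\varepsilon(x,y)-2\varepsilon\le(2+2+3+3-2)\varepsilon=8\varepsilon .$$

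For $\ell=1$ we can do better. Let $D=\sum_v\big(\tau_v-\frac12(\tau_i+\tau_j)\big)$, summed over the corners of $B$ other than $i,j$. Define $D'$ in the same way for $B'$, so that $Y_B-Y_{B'}=D-D'$.

If $\tau_i=\tau_j$, then $DD'\ge0$. If $\tau_i\ne\tau_j$, condition on the coupling, the two messages and both replicas of the shared rod. Then $D$ and $D'$ are independent. Reversing the chain of the other links of $B$ preserves its law given its message. On the rod, this reversal fixes one replica and flips the other, so the conditional mean of $D$ is zero.

It follows that $\mathbb EDD'\ge0$ and $\frac12\mathbb E(D-D')^2\le\mathbb ED^2$. Expanding the square gives $\mathbb ED^2=3\varepsilon/2$ on the triangular lattice and $\mathbb ED^2=4\varepsilon_2$ on the square lattice.

Around a square plaquette, the four bond variables $\tau_x\tau_y$ are exchangeable, and an even number of them are negative. When exactly two are negative, a given bond is negative with probability $1/2$, and the ends of a given diagonal disagree with probability $2/3$. When none or all are negative, those ends agree. Hence
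$$\varepsilon_2\le\tfrac43\varepsilon\qquad(\ell=1).\tag{7}$$

The following table collects the bounds and the resulting conditions for $\delta<\delta_0$.

| lattice | $\delta_0$ | bound on $\delta$, all $\ell$ | condition | bound on $\delta$, $\ell=1$ | condition |
|---|---|---|---|---|---|
| square | $1/8$ | $\varepsilon/(2-2\varepsilon)$ | $\varepsilon<1/5$ | $2\varepsilon/(6-5\varepsilon)$ | $\varepsilon<2/7$ |
| triangular | $1/18$ | $2\varepsilon/(9-6\varepsilon)$ | $\varepsilon<3/14$ | $\varepsilon/(6-4\varepsilon)$ | $\varepsilon<3/11$ |

Taking the smaller threshold in each column proves the theorem. ∎

### C. Lower bounds on the temperature

**Corollary 2.** *On both lattices the following hold.*

*(a) If the couplings have a bounded density $f$, then for every $\ell$ every paramagnetic solution is unstable when*
$$0<T<\frac{1}{10\,\ell\,\|f\|_\infty}.$$

*(b) If $J=\pm1$ with equal probabilities and $\ell=1$, every even paramagnetic solution is unstable when $0<T\le1/8$.*

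In (b) we write the message as $Us_is_j$, and *even* means that $U$ and $-U$ have the same law. Such solutions exist by Lemma A1. Part (a) needs no symmetry of $f$. For standard Gaussian couplings it covers all $T\le1/(4\ell)$.

*Proof.* (a) For any bond, $\langle s_xs_y\rangle=\tanh\beta(J_{xy}+X)$ with $X$ independent of $J_{xy}$. Therefore
$$\mathbb E\big[1-\langle s_xs_y\rangle^2\,\big|\,X\big]\le\|f\|_\infty\int\operatorname{sech}^2(\beta t)\,dt=2T\|f\|_\infty.\tag{8}$$
The triangle inequality along a rod gives $\varepsilon\le2\ell T\|f\|_\infty<1/5$.

(b) Here $\varepsilon=\mathbb E\operatorname{sech}^2\beta(J+U+U')$. Join two real numbers when their distance lies in $(2/3,4/3)$. This graph has no triangles. Mantel's theorem says that a triangle-free graph on $n$ vertices has at most $n^2/4$ edges. Applying it to a large i.i.d. sample shows that $U$ and $U'$ are joined with probability at most $1/2$.

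Since $Q$ is even, $|U+U'|\in(2/3,4/3)$ also has probability at most $1/2$. The event $|J+U+U'|<1/3$ requires in addition one particular sign of $J$, so its probability is at most $1/4$. Hence $\varepsilon\le\frac14+\operatorname{sech}^2(\beta/3)$, which is below $3/11$ for $\beta\ge8$. ∎

## IV. Connection to flat directions of the free energy

Divergence of an iteration is a dynamical criterion. The static one asks for a non-zero solution of (2). The first does not imply the second, because complex eigenvalues can become unstable without passing through $1$. For the plaquette we now prove the static statement.

**Theorem 3.** *Let $\ell=1$, on either lattice. Suppose that the coupling density $f$ is even, continuous, strictly positive and of bounded variation, with $\mathbb E|J|<\infty$. Then there are $\beta\in(0,\infty)$ and an even paramagnetic solution at $\beta$ for which (2) has a non-zero solution with $a_{11}=a_{22}$.*

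The condition $a_{11}=a_{22}$ excludes the trivial mode $A=s_is'_i-s_js'_j$, $a=0$, which is present at every temperature.

### A. Reduction to one operator

For $\ell=1$, Eq. (1) reads
$$\tanh\beta\hat U=\prod_{k=1}^b\tanh\beta K_k,\qquad K_k=J_k+U_k .\tag{9}$$
We extend it by continuity to $\beta=0$, where $\hat U=0$, and to $\beta=\infty$, where $|\hat U|=\min_k|K_k|$. Lemma A1 provides a compact connected set $\Sigma$ of pairs $(\beta,Q)$ that meets both $\beta=0$ and $\beta=\infty$. Each $Q$ in it is an even solution, and the first absolute moments are uniformly bounded.

By reflection and gauge symmetry, (2) preserves the form
$$A=\tfrac14h(U)(s_i+s_j)(s'_i+s'_j)+\tfrac14h(-U)(s_i-s_j)(s'_i-s'_j).$$
We represent $A$ by the signed measure $\mu=hQ$. Then $S$ becomes $2Q$, and
$$\Lambda(A)=\int\psi\,d\mu,\qquad\psi(u)=\tfrac12\mathbb E\big[1+\tanh\beta(u+K)\big]^2,\qquad\int\psi\,dQ=1-\frac\varepsilon2,$$
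where $K=J+U$.

Consider the chain $\sigma_0,\dots,\sigma_b$ with couplings $K_k$ and $\sigma_0=\sigma_b=1$. Put $r_k^\pm=\frac12\langle\sigma_{k-1}\pm\sigma_k\rangle$. Acting on measures, $\mathcal L$ is the adjoint of
$$(\mathcal M\phi)(u)=\sum_{k=1}^b\Big(\mathbb E\big[(r_k^+)^2\phi(\hat U)\,\big|\,U_k=u\big]+\mathbb E\big[(r_k^-)^2\phi(\hat U)\,\big|\,U_k=-u\big]\Big).\tag{10}$$

With $\nu=\mu+2\kappa aQ$, the equations (2) become
$$\nu=\mathcal L\nu-2aQ,\qquad(d-2+\varepsilon)\,a=2\int\psi\,d\nu .$$
Eliminating $a$, we obtain a non-zero solution whenever $1$ is an eigenvalue of
$$\mathcal K_\theta\phi=\mathcal M\phi-\theta\,\psi\int\phi\,dQ\qquad\text{at}\qquad\theta=\theta_*:=\frac{4}{d-2+\varepsilon}.\tag{11}$$

We work in the Banach space $X$ of continuous functions that are $o(w)$ at infinity, where $w(u)=(1+|u|)^{1/2}$, with norm $\sup|\phi|/w$. Its dual consists of the signed measures that integrate $w$. By Lemma A2, the operators $\mathcal K_\theta$ are compact and depend continuously on all parameters in the strong sense. In particular, $\mathcal K_\theta$ and its adjoint have the same non-zero eigenvalues.

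At $\beta=\infty$ we have $\mathcal LQ=bQ$ and $\varepsilon=0$. Lemma A3 shows that $b$ is simple and is the only eigenvalue of $\mathcal M$ of modulus at least $1$. Thus $\mathcal K_\theta=\mathcal M$ has spectral radius below $1$ on the invariant hyperplane $\{\int\phi\,dQ=0\}$, and it acts on the quotient as $b-\theta$.

Now $\theta_*=4/(d-2)=b-1$ at $T=0$, which is just the condition that the polygons tile the plane. So the zero temperature problem is exactly marginal, and the terms of order $T$ decide.

### B. The terms of order $T$

**Lemma 3.** *There is $\beta_1<\infty$ such that $1$ is not an eigenvalue of $\mathcal K_\theta$ whenever $(\beta,Q)\in\Sigma$, $\beta_1\le\beta<\infty$ and $0\le\theta\le\theta_*$.*

*Proof.* In the plaquette belief, fix a link $(x,y)$ with incoming message $U_{xy}$. For each vertex $v$ put
$$\psi_v(u)=\tfrac12\mathbb E\big[(\langle s_xs_v\rangle+\langle s_ys_v\rangle)^2\,\big|\,U_{xy}=u\big].$$
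Then $\psi_x=\psi$.

A covariance $A$ on this link contributes $\int\psi_v\,d\mu$ to the variance of the field at $v$. Indeed, the terms with $h(U)$ and $h(-U)$ are equal by the gauge transformation at $y$. The quantity $\Lambda(\mathcal LA)$ is the sum of such contributions from $b$ links to one fixed vertex. Relative to the link, that vertex takes every position except one endpoint. Hence
$$\mathcal M\psi=b\psi-\eta,\qquad\eta=\sum_{v\ne x,y}(\psi-\psi_v).\tag{12}$$

We need three estimates.

First, gauge symmetry removes the cross terms in $\int\psi_v\,dQ$. Together with (7), this gives
$$\int\eta\,dQ=\frac\varepsilon2\quad\text{(triangular)},\qquad\int\eta\,dQ=\varepsilon_2\le\frac{4\varepsilon}3\quad\text{(square)}.\tag{13}$$

Second, before averaging over the disorder, $2(\psi-\psi_v)$ is
$$\big\langle(s_x+s_y)(s'_x+s'_y)(\tau_x-\tau_v)\big\rangle,$$
whose modulus is at most $4(1-\langle s_xs_v\rangle^2)$. Join $x$ to $v$ by a path that avoids the link $(x,y)$, and apply (8) to its bonds. The conditional mean given $J_{xy}+U_{xy}$ is then $O(T)$, uniformly. The function $\eta$ is the convolution of such means with $f$. So the functions $\eta/T$ are uniformly bounded and uniformly Lipschitz, and they lie in a compact subset of $X$.

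Third,
$$\varepsilon=T\int\operatorname{sech}^2(t)\,\mathbb Ef(Tt-U-U')\,dt.$$
The laws $Q$ are tight, and $f$ is bounded, continuous and positive. Thus $\varepsilon/T$ stays between two positive constants as $T\to0$.

Suppose now that the lemma fails along a sequence $\beta_n\to\infty$. There are then measures $\nu_n$ of dual norm $1$ with
$$\nu_n=\mathcal L_n\nu_n-\theta_nQ_n\int\psi_n\,d\nu_n.\tag{14}$$
Along a subsequence, $Q_n\to Q$, $\theta_n\to\theta$, and $\nu_n\to\nu$ in the weak-* sense.

All the operators map the unit ball of $X$ into one compact set, on which weak-* convergence is uniform. Therefore $\nu\ne0$, and $\nu$ solves (14) at $\beta=\infty$. By the spectrum found above, $\theta=b-1$ and $\nu$ is a multiple of $Q$. After rescaling we may take $\nu=Q$. Then
$$\int\psi_n\,d\nu_n\to1,\qquad\int\eta_n\,d\nu_n=\int\eta_n\,dQ_n+o(\varepsilon_n).$$

Integrating $\psi_n$ against (14) and using (12), we obtain
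$$\Big[b-1-\theta_n\Big(1-\frac{\varepsilon_n}2\Big)\Big]\int\psi_n\,d\nu_n=\int\eta_n\,d\nu_n .$$
Since $\theta_n\le4/(d-2+\varepsilon_n)$, the left side is at least $\frac34\varepsilon_n+o(\varepsilon_n)$ on the triangular lattice, and at least $2\varepsilon_n+o(\varepsilon_n)$ on the square lattice. Both bounds contradict (13). ∎

### C. Proof of Theorem 3

We use the Leray-Schauder index [13]. For a compact linear operator without eigenvalue $1$, it equals $(-1)^N$, where $N$ is the total algebraic multiplicity of the real eigenvalues larger than $1$. It is locally constant along a jointly continuous compact family of such operators.

Choose a continuous function $\chi:[0,\infty]\to[0,1]$ that equals $1$ on $[0,\beta_1]$ and vanishes at $\infty$. Consider the family $\mathcal K_{\chi(\beta)\theta_*}$ on $\Sigma$.

At $\beta=0$ we have $Q=\delta_{U=0}$, $\mathcal M\phi=\phi(0)$ and $\psi=1/2$. The operator has rank one and eigenvalue $1-2/(d-1)<1$, so its index is $+1$. At $\beta=\infty$ the operator is $\mathcal M$, whose index is $-1$ by Lemma A3.

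Since $\Sigma$ is connected, $1$ must be an eigenvalue at some point with $0<\beta<\infty$. By Lemma 3 this point has $\beta<\beta_1$, where $\theta=\theta_*$. By (11), the equations (2) have a non-zero solution there. ∎

## V. Conclusions

For couplings with a bounded density, no block size gives a stable paramagnet down to zero temperature. To keep it stable at temperature $T$, one needs blocks of side at least $1/(10T\|f\|_\infty)$. A general even message on such a rod has $2^\ell-1$ parameters. The obstruction is the ceiling $C\le4/5$, which depends neither on the block size nor on the couplings.

At the plaquette level, under the hypotheses of Theorem 3, the Jacobian is also singular at a finite positive temperature. The flat tiling makes $T=0$ marginal. On the square lattice the outcome is then decided by the inequality $\varepsilon_2<2\varepsilon$, that is, by the fact that domain walls turn inside a plaquette.

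Several questions remain open. For $\ell>1$ we have proved divergence of the iteration (3), and not a singular Jacobian. We have not proved that a paramagnetic solution exists for $\ell>1$; where there is none, the method has no paramagnetic phase to stabilize. For exactly bimodal couplings and $\ell>1$, Theorem 1 applies, but we do not know whether its hypothesis is met. Overlapping clusters, whose paramagnetic equations already need a deconvolution [6], are not covered. Finally, we do not claim that the rate $1/\ell$ is sharp.

## Appendix: The plaquette equations

Throughout, $\ell=1$. Unless stated otherwise, $f$ is as in Theorem 3.

**Lemma A1.** *There is a compact connected set $\Sigma$ of pairs $(\beta,Q)$, with $Q$ an even solution of (9), which meets $\beta=0$ and $\beta=\infty$ and on which $\int|u|\,dQ$ is bounded. For symmetric $\pm1$ couplings an even solution exists at every finite $\beta$.*

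*Proof.* Let $\mathcal C_M$ be the set of even laws with $\mathbb E|U|\le M$. It is convex, and compact in the bounded-Lipschitz norm. The map (9) is continuous on $[0,\infty]\times\mathcal C_M$, and $|\hat U|\le\min(|K_1|,|K_2|)$. We claim that it preserves $\mathcal C_M$ when $M$ is large.

Otherwise there is a sequence of laws, with $M\to\infty$, for which
$$\mathbb E|U|\le M<\mathbb E\min(|K_1|,|K_2|)=\mathbb E|K|-\tfrac12\mathbb E\big||K_1|-|K_2|\big|.$$
By symmetry of $J$, we have $\mathbb E|K|-\mathbb E|U|=\mathbb E(|J|-|U|)^+$. Hence
$$\mathbb E\big||K_1|-|K_2|\big|<2\,\mathbb E(|J|-|U|)^+\le2\,\mathbb E|J|.$$
So $|K|$ stays within bounded $L^1$ distance of its diverging mean, and $|U|\to\infty$ in probability. The middle expression then tends to zero.

On the other hand, for $|u|\ge1$ the variable $|u+J|$ is at $L^1$ distance at least $c>0$ from every constant. This holds both for a bounded density and for $J=\pm1$. The left side is therefore bounded away from zero, a contradiction.

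Schauder's theorem now gives a solution at each $\beta$. The set $\Sigma$ is given by Browder's theorem [14]: for a continuous family of self-maps of a compact convex set, indexed by a compact interval, some connected component of the fixed point set meets both ends of the interval. ∎

**Lemma A2.** *For $(\beta,Q)\in\Sigma$ and bounded $\theta$, the operators $\mathcal K_\theta$ map the unit ball of $X$ into a fixed compact set. The map $(\beta,Q,\theta,\phi)\mapsto\mathcal K_\theta\phi$ is continuous.*

*Proof.* In the $k$-th term of (10) we have $|r_k^\pm|\le1$ and $|\hat U|\le|K_{k'}|$ for some $k'\ne k$. Also $\mathbb Ew(K_{k'})^2$ is bounded on $\Sigma$. So each term has the form $\int f(y\mp u)\Phi(y)\,dy$ with $\sup|\Phi|\le c\|\phi\|$.

Since $f$ has bounded variation, these functions are uniformly bounded and uniformly Lipschitz. The same is true of $\psi$. Such a family is relatively compact in $X$ by the Arzelà-Ascoli theorem.

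For fixed $\phi$ and $u$, the integrands are jointly continuous in $(\beta,K_1,\dots,K_b)$, except at zeros and ties of the $|K_k|$ when $\beta=\infty$. These have probability zero. The integrands are also uniformly integrable. This gives pointwise continuity, which compactness upgrades to continuity in $X$. Uniform boundedness of the operators handles the dependence on $\phi$. ∎

**Lemma A3.** *At $\beta=\infty$, for every $Q$ in $\Sigma$, the only eigenvalue of $\mathcal M$ of modulus at least $1$ is $b$, and it is algebraically simple.*

*Proof.* Let $y=u+J$ be the coupling of one link of the chain. Let $Z$ be the effective coupling of the other $b-1$ links, which is symmetric, and put $G(x)=\mathbb P(|Z|>x)>0$.

At zero temperature every link except possibly the weakest is satisfied. Separating the cases $|y|>|Z|$ and $|y|<|Z|$ in (10) gives
$$(\mathcal M\phi)(u)=b\,\mathbb E\big[2\cdot\mathbf 1_{\{y>|Z|\}}\phi(Z)+\mathbf 1_{\{|y|<|Z|\}}\phi(y)\big].$$

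On odd functions the first term vanishes, and $\mathcal M$ acts as
$$(\mathcal N\phi)(u)=b\int f(y-u)\,G(|y|)\,\phi(y)\,dy,$$
which is again odd. The fixed point equation reads $Q(dy)=bG(|y|)(f*Q)(y)\,dy$. So $Q$ is equivalent to Lebesgue measure, and $\int\mathcal N|\phi|\,dQ=\int|\phi|\,dQ$.

The kernel of $\mathcal N$ is strictly positive. Hence $|\mathcal N\phi|<\mathcal N|\phi|$ everywhere, for any bounded odd $\phi$ that does not vanish almost everywhere. Integrating against $Q$, we see that $\mathcal N\phi=\lambda\phi$ implies $|\lambda|<1$ for such $\phi$. Eigenfunctions of $\mathcal M$ with $\lambda\neq0$ are bounded by Lemma A2, so this covers the whole odd subspace.

On even functions, modulo odd ones, $\mathcal M$ acts as
$$(\mathcal E\phi)(u)=b\,\mathbb E\,\phi\big(\min(|y|,|Z|)\big),\qquad\mathcal E1=b .$$
Suppose that $\mathcal E\phi=\lambda\phi+\text{const}$ with $|\lambda|\ge1$. Then $\phi$ is Lipschitz, and differentiation gives $\mathcal N\phi'=\lambda\phi'$ with $\phi'$ bounded and odd. By the previous paragraph, $\phi'=0$.

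We have found the chain of closed invariant subspaces
$$\{\text{odd}\}\subset\{\text{odd}+\text{constant}\}\subset X .$$
The first subspace and the last quotient have no eigenvalue of modulus at least $1$. The middle quotient is one-dimensional, with eigenvalue $b$. For a compact operator, the multiplicities of non-zero eigenvalues add along such a chain. ∎
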